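\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\ego}{{\bf ego}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\lto}{\rightsquigarrow}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{When to Call Again: Gossip, Nash Equilibria\\ and the Dickman Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Aldous's rank-based gossip game, agents pay to call one another and are rewarded for learning news before others do. We ask what happens when an agent may use what he hears to decide when to call next. We treat the complete graph, with calls going to uniform random agents, a Lipschitz reward function, and one number passed free of charge with each call. An explicit threshold rule is shown to be an $\varepsilon_n$-Nash equilibrium, with $\varepsilon_n\to0$ as the number of agents grows, against all adaptive choices of call times. In the associated mean-field game it is the only stationary symmetric equilibrium, and it can be solved exactly. The freshness of an agent's information has the Dickman function as its tail, the logistic spreading curve is replaced by $\exp(-E_1(e^t))$, and the payoff is an explicit integral normalized by the Golomb--Dickman constant. For every such reward function the payoff is strictly smaller than in the equilibrium among Poisson strategies, but by a factor never below $0.899$.
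\end{abstract}

\section{Introduction}

A person who telephones a friend for news learns two things: the news, and how well informed the friend was. After a disappointing call it seems sensible to try again soon, and after a good one to wait. This paper asks what such behavior does to a population competing to hear things first.

The setting is the game introduced by Aldous \cite{aldous}. There an agent's strategy is a call rate, fixed in advance, with the calls forming a Poisson process. Aldous also considers calls at regular intervals, obtaining equations but no explicit solution, and lists more general strategies as a topic for study. One might expect strategies which react to each call to be harder still. We find that on the complete graph the game with unrestricted timing has an explicit solution.

\subsection{The framework}
\label{sec-frame}

There are $n+1$ agents. From time $0$ on, items of news arrive as a rate-$1$ Poisson process, each at a uniform random agent. The agent who is $j$'th to learn an item is paid $R(\frac{j}{n+1})$. Throughout we assume
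\begin{equation}
R:[0,1]\to[0,\infty) \mbox{ is nonincreasing and Lipschitz},\quad R(1)=0,\quad \bar R:=\int_0^1R(u)\,du>0,
\label{R-props}
\end{equation}
and we write $r=-R'$.

\medskip\noindent
{\bf Network communication model.}
At any time an agent may pay $1$ to call another agent, chosen uniformly at random and independently of the past. The caller learns all the items known to the callee. He also reads one real number, which the callee displays and may change at will.

\medskip\noindent
{\bf General strategy.}
A deviating agent, called \ego, may choose his call times (finitely many in finite time) and his displayed number in any non-anticipating way. He may use private randomness and the items he has received. We even let him observe all past calls and displayed numbers of all agents. His {\em payoff} is
\[ \limsup_{T\to\infty}\ T^{-1}\,\E(\mbox{rewards minus costs during }[0,T]). \]

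\noindent
{\bf Threshold strategy, with parameter $\theta$.}
The agent keeps and displays a counter $W$, which decays as $dW/dt=-\theta W$. When $W$ reaches $1$ he places a call and resets
\begin{equation}
W=1+w,
\label{rule}
\end{equation}
where $w$ is the number he reads, truncated to the interval $[1,\log n]$.

\medskip
The counters start as i.i.d.\ variables with any law on $(1,2]$. Simultaneous calls are executed one at a time in uniform random order, and \ego\ may insert his own calls anywhere among them. The truncation stops a single agent from disrupting the others by displaying a huge number.

\subsection{Summary of results}

The Dickman function $\rho$ is the continuous solution of
\[ \rho=1 \mbox{ on }[0,1];\qquad w\rho'(w)=-\rho(w-1),\quad w>1 . \]
It decreases to $0$ and has integral $e^\gamma$, where $\gamma$ is Euler's constant. Put
\[ E_1(\sigma)=\int_\sigma^\infty \frac{e^{-y}}{y}\,dy,\qquad \Phi(\sigma)=\exp(-E_1(\sigma)). \]
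Then $\Phi$ is a distribution function on $(0,\infty)$ with $\sigma\Phi'(\sigma)=e^{-\sigma}\Phi(\sigma)$. Its mean
\[ \lambda=\int_0^1\Phi^{-1}(u)\,du=\int_0^\infty e^{-\sigma}\Phi(\sigma)\,d\sigma=0.6243\ldots \]
is the Golomb--Dickman constant. See \cite{lagarias} for these classical objects. Define
\begin{equation}
g^*=\frac1\lambda\int_0^1R(u)\,\Phi^{-1}(u)\,du,\qquad \theta^*=\bar R-g^* .
\label{main}
\end{equation}

\noindent
{\bf Result 1} (sections \ref{sec-perc} and \ref{sec-game}).
{\em Assume (\ref{R-props}), and let all agents use the threshold strategy with parameter $\theta^*$. As $n\to\infty$, each agent's long-run mean call rate tends to $\theta^*$ and his payoff tends to $g^*$. The supremum of the payoffs that one agent can obtain by switching to a general strategy also tends to $g^*$.}

\medskip
So the threshold strategy is an $\varepsilon_n$-Nash equilibrium with $\varepsilon_n\to0$. To discuss uniqueness we define, in section \ref{sec-setup}, a {\em limit game} in which each agent's state is a single number, his {\em freshness}. Restricted to Poisson calls, it gives exactly the $n\to\infty$ payoff function of \cite{aldous}.

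\medskip\noindent
{\bf Result 2} (section \ref{sec-nash}).
{\em Assume (\ref{R-props}). Up to the choice of a unit of freshness, the limit game has exactly one stationary symmetric equilibrium. Agents call when their freshness falls to $1$, the call rate is $\theta^*$, and the payoff is $g^*$. The freshness $W$ of a typical agent, and the proportion $F(t)$ of agents who know an item at (recentered) time $t$, satisfy}
\[ \PP(W>w)=\rho(w),\qquad F(t)=\exp\big(-E_1(e^{\theta^*t})\big). \]

In particular neither Poisson calls nor regular calls form an equilibrium of the limit game. For comparison, the equilibrium payoff found in \cite{aldous} when only Poisson calls are allowed is
\[ g^{\rm Poi}=\int_0^1R(u)\log\tfrac1{1-u}\,du . \]

\noindent
{\bf Result 3} (section \ref{sec-compare}).
{\em (a) For every $R$ satisfying (\ref{R-props}),
\[ \frac{1}{\lambda e^\gamma}\ g^{\rm Poi}\ <\ g^*\ <\ g^{\rm Poi}, \]
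and the constant $1/(\lambda e^\gamma)=0.8993\ldots$ is best possible.

(b) Among all consistent calling schemes of the limit game with a given mean call rate, the threshold scheme uniquely minimizes the time an item takes to spread from proportion $u_1$ to proportion $u_2$, for every $0<u_1<u_2<1$.}

\medskip
So at a given call rate, selfish timing produces the narrowest possible window. The $10\%$ to $90\%$ window has width about $3.20/\theta$, against $4.39/\theta$ for Poisson calls. But adaptive agents also call more often, and since the total reward is fixed they end up poorer. For $R(u)=2(1-u)$ the payoff falls from $1/2$ to about $0.476$. In the terminology of \cite{aldous} the equilibrium is wasteful, but not totally wasteful.

\subsection{Methodology and plan of paper}

Section \ref{sec-limit} solves the limit game. The best response is an impulse control problem, which we reduce to a function having a single sign change.

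Most of the work concerns finite $n$. The counters are updated without reference to the news, so we have to prove that they measure what agents know. We must also show that \ego, however much he observes, can neither exploit nor manipulate the other agents. The main tool is an approximate linear identity for a joint transform of counters and informed sets (Lemma \ref{L-lin}). Applied to no item, to one item and to two items, it gives respectively the law of the counters, the spreading curve, and the approximate independence of different items given the counter. This is done in section \ref{sec-perc}, and section \ref{sec-game} deduces Result 1. Section \ref{sec-lit} describes earlier work.

\subsection{Variant models and questions}

Our results leave the following open.
\begin{itemize}
\item Uniqueness is proved only in the limit game. What other equilibria does the finite game have?
\item What if agents may choose whom to call?
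\item What if no number is displayed, so that a call must be judged only by the items it brings? See the remark in section \ref{sec-nash}.
\end{itemize}

\section{The limit game}
\label{sec-limit}

When the population's mean call rate (or threshold parameter) is $\theta$, we measure both time and money in units of $1/\theta$. Payoff per unit time is unchanged, and so is the expected flow of rewards, but now {\em a call costs $\theta$}. These units are used in the rest of the paper.

\subsection{General setup}
\label{sec-setup}

This paragraph is only motivation. An item has a {\em strength} $\sigma$, which grows like $e^t$, and an agent of freshness $w$ knows it with chance $1-e^{-\sigma w}$. He learns nothing between calls, so $w$ decays like $e^{-t}$. A call pools two independent bodies of knowledge, so their freshnesses add.

Here are the definitions. Let $\nu$ be a law on $(0,\infty)$ with finite mean, and let $W$ have law $\nu$. Put
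\begin{equation}
G(\sigma)=1-\E e^{-\sigma W},\qquad f(w)=\int_0^1 r(u)\big(1-e^{-wG^{-1}(u)}\big)\,du .
\label{Gf}
\end{equation}
The {\em spreading curve} is $F(t)=G(e^t)$. The bracket in (\ref{Gf}) represents the chance of knowing an item when a proportion $u$ know it, so $f(w)$ is the reward rate at freshness $w$. On $(0,\infty)$ the function $f$ is smooth with $f'>0>f''$, and
\begin{equation}
f(0)=0,\qquad f(\infty)=R(0),\qquad \E f(W)=\int_0^1ur(u)\,du=\bar R .
\label{f-props}
\end{equation}

A {\em scheme} is a stationary point process of call times $t_k$, of finite intensity $\phi\ge0$, with marks $W_k$. We require that, conditionally on everything up to and including the decision to make call $k$, the mark $W_k$ has law $\nu$. Several calls may be made in succession at one instant. The scheme's freshness process and payoff are
\[ U(t)=\sum_{t_k\le t}W_ke^{t_k-t},\qquad \E f(U)-\theta\phi, \]
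where $U=U(0)$. The scheme is {\em consistent} if $\phi=1$ and $U$ has law $\nu$. A (stationary symmetric) {\em equilibrium} consists of $\theta>0$, a law $\nu$, and a consistent scheme which maximizes the payoff over all schemes for that $\theta$ and $\nu$. Multiplying all freshnesses by a constant changes nothing.

For example, take $\nu$ to be Exponential(1). Then $F$ is logistic. Poisson calls at rate $\phi$ make $U$ a Gamma($\phi$) variable, so $\E f(U)=\int_0^1 r(u)(1-(1-u)^\phi)\,du$. This is the reward formula in \cite{aldous}.

Write $U_k^-$ for the freshness just before call $k$, and $\JJ V(w)=\E V(w+W)-V(w)$. Since $\E U=\phi\,\E W<\infty$, stationarity gives $\E [V(U(1))-V(U(0))]=0$ for Lipschitz $V$. That is,
\begin{equation}
\E\,[UV'(U)]=\E\sum_{0<t_k\le1}\JJ V(U_k^-) .
\label{balance}
\end{equation}

The {\em threshold scheme at level $a$} calls whenever $U(t)$ falls to $a$. Its calls form a stationary renewal process with gaps $\log(1+W_k/a)$, so it has $0<\phi<\infty$.

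\subsection{The spreading curve}

For a consistent scheme, write $U^-$ for the freshness just before a typical call, that is, under the Palm distribution. Since $U>0$ a.s., also $U^->0$ a.s.

\begin{lemma}
\label{L-cons}
(a) Every consistent scheme satisfies
\[ \sigma G'(\sigma)=G(\sigma)\,\E e^{-\sigma U^-},\qquad G(\sigma)=\exp\big(-\E\, E_1(\sigma U^-)\big). \]
(b) The threshold scheme at level $1$ is consistent if and only if $\nu$ is the law $\nu^*$ defined by $\nu^*(w,\infty)=\rho(w)$. In that case $G=\Phi$.
\end{lemma}

\begin{proof}
The first identity is (\ref{balance}) with $V(w)=-e^{-\sigma w}$. Integrating it, with $G(\infty)=1$, gives the second.

So if the threshold scheme at level $1$ is consistent then $G=\Phi$, and at most one $\nu$ is possible. For $\nu=\nu^*$ the mean gap between calls is
\[ \E\log(1+W)=\int_1^\infty \frac{\rho(y-1)}{y}\,dy=-\int_1^\infty\rho'(y)\,dy=1 . \]
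The mean time spent in $dy$ during one gap, for $y>1$, is $\PP(1+W>y)\,dy/y=-\rho'(y)\,dy$. Thus $\phi=1$ and $U$ has law $\nu^*$.
\end{proof}

\subsection{The best response}

Fix any $\nu$ and any $g\in(0,R(0))$, and define
\[ q(w)=\frac{f(w)-g}{w},\qquad \Delta(w)=\E q(w+W)-q(w). \]

\begin{lemma}
\label{L-control}
(a) There is a level $a>0$ such that $\Delta>0$ on $(0,a)$ and $\Delta<0$ on $(a,\infty)$. Consequently
\[ \kappa=\kappa(g):=\E\int_a^{a+W}q(y)\,dy=\max_{w>0}\ \E\int_w^{w+W}q(y)\,dy . \]
(b) There is a Lipschitz function $V$ on $[0,\infty)$ such that
\begin{eqnarray}
f(w)-wV'(w)<g \ \mbox{ for } w<a, &\quad& f(w)-wV'(w)=g \ \mbox{ for } w>a; \label{V1}\\
\JJ V(w)=\kappa \ \mbox{ for } w\le a, &\quad& \JJ V(w)<\kappa \ \mbox{ for } w>a. \label{V2}
\end{eqnarray}
(c) Every scheme satisfies $\E f(U)\le g+\kappa\phi$, with equality exactly for the threshold scheme at level $a$.
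\end{lemma}

\begin{proof}
(a) The function $w^2q'(w)=wf'(w)-f(w)+g$ decreases strictly from $g>0$ to $g-R(0)<0$. Let $w_0$ be its zero. Then $q$ is strictly decreasing on $[w_0,\infty)$, so $\Delta<0$ there.

For $w\le w_0$ we have $f(w)-g\le wf'(w)$, and so by concavity
\[ q(w+W)\le\frac{f(w)-g+Wf'(w)}{w+W}\le f'(w). \]
Since also $f'(w+W)<f'(w)$,
\[ \frac{d}{dw}\,[w\Delta(w)]=\E\left[\frac{W}{w+W}\,q(w+W)+\frac{w}{w+W}\,f'(w+W)\right]-f'(w)<0 . \]
By bounded convergence $w\Delta(w)\to g>0$ as $w\downarrow0$. So $\Delta$ changes sign exactly once. The final assertion holds because $\Delta$ is the derivative of the function being maximized.

(b) Run a random walk with step law $\nu$ from $w$, and let $Z(w)$ be its first value exceeding $a$. Thus $Z(w)=w$ for $w>a$. Put $v(w)=\E q(Z(w))$, which is bounded, and $V(w)=\int_a^wv(y)\,dy$. We take $V'=v$.

For $0<w<a$, part (a) shows that $q$ of the stopped walk is a bounded submartingale whose mean increases strictly at the first step. So $v(w)>q(w)$, which gives (\ref{V1}). Next, $(\JJ V)'(w)=\E v(w+W)-v(w)$. This equals $0$ for $w<a$, by conditioning on the first step, and equals $\Delta(w)<0$ for $w>a$. Since $\JJ V(a)=\kappa$ we get (\ref{V2}).

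(c) The inequality follows from (\ref{balance}), (\ref{V1}) and (\ref{V2}). Equality holds if and only if the process spends no time below $a$ and makes no call from above $a$. This describes the threshold scheme.
\end{proof}

\subsection{The Nash equilibrium}
\label{sec-nash}

We now prove Result 2. First we calculate $\Delta(1)$ when $\nu=\nu^*$. For $\sigma\ge0$, using $e^{-y}\Phi(y)=y\Phi'(y)$,
\[ \E\,\frac{e^{-\sigma(1+W)}}{1+W}=\int_\sigma^\infty e^{-y}(1-\Phi(y))\,dy=e^{-\sigma}-\int_{\Phi(\sigma)}^1\Phi^{-1}(v)\,dv . \]
Apply this to each term of
\[ q(w)=\frac{R(0)-g}{w}-\int_0^1r(u)\,\frac{e^{-w\Phi^{-1}(u)}}{w}\,du \]
to get
\begin{equation}
\Delta(1)=-\lambda(R(0)-g)+\int_0^1r(u)\int_u^1\Phi^{-1}(v)\,dv\,du=\lambda(g-g^*).
\label{Delta1}
\end{equation}

\paragraph{Existence.}
Since $\Phi^{-1}/\lambda$ is a strictly increasing probability density on $(0,1)$, we have $0<g^*<\bar R$, and so $\theta^*>0$. Take $\nu=\nu^*$ and $g=g^*$. By (\ref{Delta1}), $a=1$. The threshold scheme at level $1$ is consistent, so (\ref{f-props}) and the equality case of Lemma \ref{L-control}(c) give $\bar R=g^*+\kappa$. Thus
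\begin{equation}
a=1,\qquad \kappa=\theta^* .
\label{kappa}
\end{equation}
Lemma \ref{L-control}(c) now says that at cost $\theta^*$ no scheme has payoff above $g^*$, and that the threshold scheme attains $g^*$.

\paragraph{Uniqueness.}
Take any equilibrium. Its payoff is $g=\bar R-\theta<R(0)$, and $g\ge0$ because never calling is a scheme.

Suppose $g=0$. For small $\epsilon>0$, Lemma \ref{L-control} with $\epsilon$ in place of $g$ provides a scheme with payoff $\epsilon+(\kappa(\epsilon)-\theta)\phi$. This is at most $0$, so $\kappa(\epsilon)<\theta$. Letting $\epsilon\downarrow0$,
\[ \E\int_w^{w+W}\frac{f(y)}y\,dy\le\theta\quad\mbox{ for all }w>0 . \]
The inequality is strict, because its left side is strictly decreasing in $w$. Apply (\ref{balance}) to the equilibrium scheme with $V'(y)=1_{(y>\delta)}f(y)/y$, and let $\delta\downarrow0$. This gives $\bar R=\E f(U)<\theta$, a contradiction.

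So $g>0$, and Lemma \ref{L-control} applies with this $g$. The threshold scheme at level $a$ has payoff $g+(\kappa-\theta)\phi\le g$, so $\kappa\le\theta$. The equilibrium scheme has $g+\theta=\E f(U)\le g+\kappa$. Hence it attains equality in Lemma \ref{L-control}(c), and is the threshold scheme. Rescale freshness so that $a=1$. Then $\nu=\nu^*$ by Lemma \ref{L-cons}(b), and $g=g^*$ by (\ref{Delta1}). This proves Result 2.

\paragraph{Remark.}
The threshold rule has a simple interpretation. Log-strengths of items are spread with constant density, so a call made from freshness $1$ to freshness $w$ brings an expected amount of news
\[ \int_0^\infty e^{-\sigma}(1-e^{-\sigma w})\,\frac{d\sigma}\sigma=\log(1+w). \]
This is also the waiting time prescribed by (\ref{rule}). So the agent acts as if he reads news at the rate at which the world produces it, and calls when he runs out.

\subsection{Comparison with other schemes}
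\label{sec-compare}

We prove Result 3. For (a), let $W$ have law $\nu^*$. The function $c(\sigma)=-\log\E e^{-\sigma W}$ is strictly concave, with $c(0)=0$ and $c'(0)=\E W=e^\gamma$. At $u=\Phi(\sigma)$, the ratio of the two probability densities $\Phi^{-1}(u)/\lambda$ and $\log\frac1{1-u}$ equals $\sigma/(\lambda c(\sigma))$. So this ratio increases strictly from the value $1/(\lambda e^\gamma)$ at $u=0$.

This gives the lower bound, and taking $R$ supported near $0$ shows that the constant is sharp. It also shows that the first density has a strictly smaller distribution function than the second on $(0,1)$. Integrating the two distribution functions against $r$ gives $g^*<g^{\rm Poi}$.

For (b), Lemma \ref{L-cons}(a) says that, with $\sigma=e^t$,
\[ F'(t)/F(t)=\E e^{-\sigma U^-},\qquad -\log F(t)=\E\,E_1(\sigma U^-). \]
The function $y\mapsto\exp(-E_1^{-1}(y))$ has derivative $E_1^{-1}(y)$, so it is strictly concave. Jensen's inequality gives
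\[ F'\le F\exp(-\Phi^{-1}(F)). \]
Equality at any one time holds if and only if $U^-$ is constant, that is, for a threshold scheme. The time from $u_1$ to $u_2$ is $\int_{u_1}^{u_2}du/F'(F^{-1}(u))$, so (b) follows.

\section{Percolation under the threshold strategy}
\label{sec-perc}

\subsection{General setup}

We return to the finite game. Agents $1,\ldots,n$, the {\em ordinary} agents, use the threshold strategy, and \ego\ uses any general strategy. In our units the counters $W_i(t)$ decay at rate $1$. Write $\ell=\log n$.

Let $\tau$ be the measure giving mass $1/n$ to the time of each call made by an ordinary agent. Successive calls of such an agent are separated by at least $\log2$ and at most $\log(1+\ell)$. In particular
\begin{equation}
\tau \mbox{ gives mass at most $2$ to each interval of length $1$.}
\label{tau-bd}
\end{equation}
When calls are simultaneous, ``times'' include the moments between them, and an integral over $(T,t]$ counts the calls executed between those two moments.

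A {\em potential item} is a pair $x=(k,s)$, consisting of an ordinary agent $k$ and a time $s$. Let $S_x(t)$ be the set of ordinary agents who, given the calls actually made, would know at time $t$ an item that arrived at $k$ at time $s$. Put $F_x(t)=|S_x(t)|/n$. Let $\mu$ be the product of the uniform law on $\{1,\ldots,n\}$ and Lebesgue measure. We usually omit the word ``potential''.

We study a block of time of fixed length $L$. Shift time so that the block is $(0,L]$, and {\em assume that the game began before time $-2\ell^3$}. Let $X$ be the set of items with $-\ell^3\le s\le L$.

Call an event {\em likely} if its complement has probability $O(\ell^{-b})$ for every $b$. Write $Z\lto0$ if $\{|Z|\le\epsilon\}$ is likely for every $\epsilon>0$. All such statements, and all $o(1)$ terms, are uniform over \ego's strategy, the position of the block and the items involved. They may depend on fixed parameters such as $L$. We use two facts repeatedly.
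\begin{itemize}
\item An intersection of $\ell^{O(1)}$ likely events is likely.
\item If an event is likely for each $x\in X$, then it is likely that it fails only on a set of $x$ of measure at most $1/\ell$. This follows from Fubini's theorem and Markov's inequality. The same holds for events indexed by times, or by pairs of items.
\end{itemize}

\subsection{Two preliminary estimates}

Say that a call between ordinary agents is {\em truncated} if the callee's counter exceeds $\ell$.

\begin{lemma}
\label{L-crude}
(a) In any unit time interval, the mean number of calls to \ego\ is at most $2$, and the mean number of truncated calls is $O(n^{1/2})$.

(b) $\E\,\mu\{x=(k,s):\ s<-\ell^3,\ F_x(0)<1\}=o(1)$.
\end{lemma}

\begin{proof}
(a) The first claim follows from (\ref{tau-bd}). For the second, consider an interval $(t,t+\log2]$. It contains at most $n$ calls by ordinary agents. In it put $y_i(u)=\frac12e^{u-t}W_i(u)$, which is constant between calls. Let $Z_m$ be the value of $n^{-1}\sum_ie^{y_i}$ after the $m$'th of these calls, frozen after the last one.

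A call to an ordinary agent $j$ makes the caller's $y$-value at most $1+y_j$. A call to \ego, which has chance $1/n$, makes it at most $1+\ell$. Hence
\[ \E(1+Z_{m+1})\le(1+e/n)\,\E(1+Z_m). \]
Write $z(t)=\E\, n^{-1}\sum_ie^{W_i(t)}$. By Cauchy--Schwarz $\E Z_0\le z(t)^{1/2}$, so $z(t+\log2)\le e^e(1+z(t)^{1/2})$. At the start of the game $z\le e^2$. So on the successive intervals of length $\log2$ from the start, all the $\E Z_m$ are bounded by an absolute constant. Finally, $W_j>\ell$ implies $e^{y_j}>n^{1/2}$, so call $m+1$ is truncated with conditional probability at most $Z_mn^{-1/2}$.

(b) Divide time into rounds of length $\log(1+\ell)$. Every ordinary agent calls in each round. By keeping only each agent's first call, we see that the informed set dominates the synchronous pull process, in which a set of size $j$ gains Binomial$(n-j,j/n)$ members per round. That process informs everyone within $O(\log n)$ rounds with probability at least $1/2$ \cite{karp,pull}. So for large $n$, an item of age $d$ has $F_x<1$ with probability at most $2^{-\lfloor d/\ell^2\rfloor}$. Integrate over $d>\ell^3$.
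\end{proof}

\subsection{A linear identity}

Put $Y_i(t)=e^tW_i(t)$. This changes only when $i$ calls. Always $Y_i(t)\ge e^t$, with equality just before $i$ calls. Fix a collection of zero, one or two items, and let $S(t)$ be the union of their informed sets. For $z\ge0$ define
\[ H_S(t,z)=\frac1n\sum_{i=1}^n h_i,\qquad h_i=1-1_{(i\notin S(t))}\,e^{-zY_i(t)} . \]
This is nondecreasing in $t$, and $H_S(t,0)=|S(t)|/n$. Let $\tau_S$ be the part of $\tau$ coming from callers who are outside $S$ when they call.

\begin{lemma}
\label{L-lin}
Let $T\in[-\ell^3,\ell^3]$ be a stopping time, and let $z\ge0$ be determined by time $T$. It is likely that, if $H_S(T,z)\ge n^{-19/20}$, then
\[ \left|\,\log\frac{H_S(t,z)}{H_S(T,z)}-\int_{(T,t]}e^{-ze^u}\,\tau_S(du)\right|\le n^{-1/50}\quad\mbox{ for all } t\in[T,\ell^3]. \]
\end{lemma}

\begin{proof}
Consider a call by ordinary agent $i$ at time $u$. Represent the callee by a uniform $J\in\{1,\ldots,n\}$, with $J=i$ standing for \ego. Let $H$ be the value of $H_S$ just before the call. If the callee is ordinary and the call is not truncated, then $1-h_i$ is multiplied by $1-h_J$. So the increment $\Delta H$ equals
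\[ D:=n^{-1}(1-h_i)\,h_J . \]
Define $D$ by this formula for every call. Given the past,
\[ \E(D/H)=n^{-1}1_{(i\notin S)}\,e^{-ze^u},\qquad \E(D/H)^2\le\frac1{n^2H}\le n^{-21/20}. \]
The first of these is the contribution of the call to the integral in the lemma. There are $O(n\ell^3)$ calls. By Doob's inequality, the maximal difference between $\sum D/H$ and the integral has $L^2$ norm $O(\ell^{3/2}n^{-1/40})$.

Next,
\[ |\Delta\log H-D/H|\le(D/H)^2+|\Delta H-D|/H . \]
The first terms have total mean $O(\ell^3n^{-1/20})$. For a call to \ego, the second term is at most $1/(nH)\le n^{-1/20}$. In a truncated call the number read is reduced by at most $1$, so $|\Delta H-D|\le n^{-1}(1-e^{-ze^u})\le H/n$. By Lemma \ref{L-crude}(a), the second terms also have total mean $O(\ell^3n^{-1/20})$.

The only other changes in $H_S$ come from the arrivals of the items, each of which changes $\log H_S$ by at most $n^{-1/20}$. Now apply Markov's inequality.
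\end{proof}

\subsection{The spread of one or two items}

We measure the strength of an item at the early time $t_*=-\frac34\ell$. Put
\[ M=\frac1n\sum_iY_i(t_*),\qquad \sigma_S=\frac{|S(t_*)|}{nM},\qquad \sigma_x=\frac{F_x(t_*)}{M}. \]
Each $Y_i(t_*)$, and hence $M$, lies between $n^{-3/4}$ and $(1+\ell)n^{-3/4}$.

\begin{lemma}
\label{L-profile}
Fix $A>1$.

(a) On the event $\sigma_S\le A$, the distance between $\tau_S$ and $\exp(-\sigma_Se^u)\,du$, in a metric for vague convergence, $\lto0$.

(b) Let $z\ge0$ be determined by time $t_*$. On the event $1/A\le\sigma_S+z\le A$,
\[ \sup_{0\le t\le L}\big|H_S(t,z)-\Phi((\sigma_S+z)e^t)\big|\lto0 . \]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_S$. For bounded $z$ we have $H_S(t_*,z)=(\sigma+z)M(1+O(\ell n^{-3/4}))$. So if $\sigma+z\ge1/A$, Lemma \ref{L-lin} shows it is likely that
\begin{equation}
\log H_S(t,z)=\log((\sigma+z)M)+\int_{(t_*,t]}e^{-ze^u}\,\tau_S(du)+o(1),\qquad t_*\le t\le\ell .
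\label{star}
\end{equation}
Take $z=k$, a fixed positive integer, and $t=\ell$. Then $H_S\ge1-e^{-n}$, so the left side is $o(1)$. Subtracting the cases $k$ and $k+1$, and using (\ref{tau-bd}) to extend the range of integration,
\begin{equation}
\int_{\mathbb R}\big(e^{-ke^u}-e^{-(k+1)e^u}\big)\,\tau_S(du)-\log\frac{\sigma+k+1}{\sigma+k}\ \lto\ 0,\qquad k=1,2,\ldots
\label{moments}
\end{equation}

The measures on $\mathbb R$ giving mass at most $2$ to each open unit interval form a vaguely compact set $\mathcal M$. The left sides of (\ref{moments}) are continuous functions of $(\sigma,\tau_S)\in[0,A]\times\mathcal M$. The integrals determine the measure: in the variable $v=\exp(-e^u)\in(0,1)$ they are the moments of the finite measure $v(1-v)\tau_S$. By Frullani's integral, all the left sides vanish when $\tau_S=\exp(-\sigma e^u)\,du$. By compactness, any prescribed closeness to this measure is forced by the smallness of finitely many of them. This proves (a).

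For (b), subtract from (\ref{star}) its case $(t,z)=(\ell,1)$:
\[ \log H_S(t,z)=\log\frac{\sigma+z}{\sigma+1}+\int_{\mathbb R}\big(1_{(u\le t)}e^{-ze^u}-e^{-e^u}\big)\,\tau_S(du)+o(1). \]
For $0\le t\le L$ and $z\le A$, the integrands are $O(e^{-|u|})$ and are equicontinuous apart from the jump at $t$. The limit measure in (a) has density at most $1$. So we may replace $\tau_S$ by that measure, with an error which $\lto0$ uniformly in $t$. By Frullani's integral the right side then becomes $-E_1((\sigma+z)e^t)$.
\end{proof}

Part (a), with $S$ empty, says that $\tau$ is close to Lebesgue measure near the origin. The same proof applies with the origin moved to any integer in $[-2\ell,0]$. Hence for fixed $d$,
\begin{equation}
\sup\big\{\,|\tau(s,s+d']-d'|\ :\ -2\ell\le s\le0,\ 0\le d'\le d\,\big\}\lto0 .
\label{linear}
\end{equation}

\subsection{The population of items}

Call \ego's strategy {\em moderate} if he makes at most $n^{1/2}$ calls from time $-\ell^3$ on. Write $B_A=\{x\in X:\ 1/A\le\sigma_x\le A\}$.

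\begin{lemma}
\label{L-items}
Suppose \ego\ is moderate, and fix $d>0$ and $A>1$.

(a) $\sup_I|\mu\{x\in X:\log\sigma_x\in I\}-d|\lto0$, where $I$ ranges over the intervals of length $d$ inside $[-\ell/40,\ell/40]$.

(b) $(\mu\times\mu)\{(x,y)\in B_A^2:\ S_x(t_*)\cap S_y(t_*)\neq\emptyset\}\lto0$.
\end{lemma}

\begin{proof}
(a) {\em Step 1: the initial growth.} Let $m=\lfloor n\ell/10\rfloor$. Consider the chain which starts at $1$ and at each step moves from $j$ to $j+1$ with probability $\min(1,j/n)$, otherwise staying put. Let $N$ be its position after $m$ steps, and let $\pi$ be the law of $N$. Then $\E N\le n^{1/10}$. The holding time $\eta_j$ at $j\le n$ is geometric and satisfies $\E e^{\eta_j/(2n)}\le(1-\frac1{2j})^{-1}$. The product of these bounds over $j\le n^{1/20}$ is $O(n^{1/40})$, while $e^{-m/(2n)}=O(n^{-1/20})$. By Markov's inequality,
\begin{equation}
\PP(n^{1/20}\le N\le n^{1/5})=1-O(n^{-1/40}).
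\label{N-range}
\end{equation}

Items arriving after $t_*$ have $\sigma_x=0$, so fix $s\in[-\ell^3,t_*]$. Let $T_s$ be the moment just after the $m$'th call by an ordinary agent following $s$. Then $T_s-s\le\ell^2$. For $x=(k,s)$ put $N_x=|S_x(T_s)|$.

For $k\ne k'$, couple the sizes of $S_{(k,s)}$ and $S_{(k',s)}$ with two independent copies of the chain, taking one step per call by an ordinary agent. Stop if either size exceeds $n^{1/5}$, if the sets meet, or if \ego\ learns either item. Until then:
\begin{itemize}
\item a call by an ordinary agent outside both sets can be matched with a pair of independent steps, except with probability $O(n^{-8/5})$;
\item members of the sets make $O(\ell^2n^{1/5})$ calls, and at each of these the chance that a set or a chain changes is $O(n^{-4/5})$;
\item each of \ego's calls reaches one of the sets with probability $O(n^{-4/5})$.
\end{itemize}
Since also $\PP(N>n^{1/5})\le n^{-1/10}$, the law of $(N_{(k,s)},N_{(k',s)})$ is within $O(n^{-1/10})$ of $\pi\times\pi$ in total variation. So the empirical frequency of any fixed set among $(N_{(k,s)})_{k\le n}$ differs from its $\pi$-measure by $O(n^{-1/10})$ in mean square. Apply Chebyshev's inequality to the open and closed half-lines ending at $\lceil n^{1/100}\rceil$ equally spaced quantiles of $\pi$. We find it is likely that
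\begin{equation}
\mbox{the empirical law of $(N_{(k,s)})_{k\le n}$ is within $O(n^{-1/100})$ of $\pi$ on every interval.}
\label{GC}
\end{equation}

{\em Step 2: the later growth.} Put
\[ p_x=\log\frac{N_x}{nM}+\tau(s,t_*]-\frac mn . \]
We claim it is likely that, if either $p_x$ or $\log\sigma_x$ lies in $[-\ell/30,\ell/30]$, then they differ by $o(1)$. By Step 1 we may assume $n^{1/20}\le N_x\le n^{1/5}$. If $T_s$ is later than $t_*$, both quantities are at most $-\ell/20$. Otherwise Lemma \ref{L-lin}, with $S=S_x$, $T=T_s$ and $z=0$, gives
\[ \log\sigma_x=p_x-(\tau-\tau_S)(T_s,t_*]+o(1). \]
The subtracted term is nonnegative, so either hypothesis implies $\sigma_x\le2n^{1/30}$. That term counts calls made by informed agents, so it is $O(\ell^3F_x(t_*))=O(\ell^3\sigma_xM)=o(1)$. This proves the claim.

{\em Step 3: integration over $s$.} By Step 2 it is enough to estimate $\mu\{x:p_x\in I\}$, for $I$ as in the statement with its endpoints moved by $o(1)$. By (\ref{GC}) and Fubini's theorem, it is likely that for all such $I$ this equals
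\[ \sum_j\pi(j)\ {\rm Leb}\Big\{s\in[-\ell^3,t_*]:\ \tau(s,t_*]\in I+\log\frac{nM}{j}+\frac mn\Big\}+o(1). \]
By (\ref{N-range}) we may restrict to $n^{1/20}\le j\le n^{1/5}$. The translated interval then lies inside $[\ell/10,\ell/2]$. By (\ref{linear}) and the monotonicity of $s\mapsto\tau(s,t_*]$, the Lebesgue measures are uniformly close to $d$.

(b) For items in $B_A$ the informed sets have size at most $n^{1/3}$ up to time $t_*$. While two sets are this small, they can first meet in only three ways. The later item may arrive at an agent who knows the earlier one; this concerns a proportion at most $n^{-2/3}$ of its possible sources. A member of one set may call a member of the other. Or \ego\ may have called a member of one of the sets. The last two events have probability $O((\ell^3n^{1/3}+n^{1/2})n^{-2/3})$. Integrate over pairs and use Markov's inequality.
\end{proof}

We can now describe the environment that \ego\ faces. Put
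\[ \chi_{x,j}(t)=1_{(j\notin S_x(t))}-e^{-\sigma_xY_j(t)} . \]

\begin{lemma}
\label{L-env}
Suppose \ego\ is moderate, and fix $A>1$. The supremum over $0\le t\le L$ of each of the following quantities $\lto0$.
\begin{enumerate}
\item[(i)] $\int_{B_A}|F_x(t)-\Phi(\sigma_xe^t)|\,\mu(dx)$.
\item[(ii)] $\int_{B_A}\int_{B_A}\big|\frac1n\sum_j\chi_{x,j}(t)\chi_{y,j}(t)\big|\,\mu(dx)\mu(dy)$.
\item[(iii)] The Prokhorov distance between the empirical law of $(W_j(t))_{j\le n}$ and $\nu^*$.
\item[(iv)] $\sup_I\big|\mu\{x\in X:\log\sigma_x\in I\}-|I|\big|$, over intervals $I\subset[-\log A,\log A]$.
\end{enumerate}
Also, for a constant $C_L$ depending only on $L$ and $R$, it is likely that
\begin{equation}
\int_{X\setminus B_A}F_x(t)R(F_x(t))\,\mu(dx)\le C_L/A\quad\mbox{ for all }0\le t\le L .
\label{tails}
\end{equation}
\end{lemma}

\begin{proof}
Part (iv) follows from Lemma \ref{L-items}(a). In particular $\mu(B_A)$ is likely to be bounded. Then (i) follows from Lemma \ref{L-profile}(b) with $z=0$.

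In (ii) the average over $j$ equals
\[ H_{S_x}(t,\sigma_y)+H_{S_y}(t,\sigma_x)-H_{S_x\cup S_y}(t,0)-H_\emptyset(t,\sigma_x+\sigma_y). \]
By Lemma \ref{L-items}(b) we may assume $\sigma_{S_x\cup S_y}=\sigma_x+\sigma_y$. Then by Lemma \ref{L-profile}(b) all four terms are close to $\Phi((\sigma_x+\sigma_y)e^t)$.

For (iii), $1-H_\emptyset(t,z)$ is the Laplace transform of the empirical law at $ze^t$, and $1-\Phi$ is the Laplace transform of $\nu^*$. Use Lemma \ref{L-profile}(b), monotonicity in $z$, and the continuity theorem.

It remains to prove (\ref{tails}). All bounds below hold on likely events, with constants depending only on $L$ and $R$. Use (\ref{star}) with $S$ empty, $z=1$ and $t=L$. Since $H_\emptyset\le1$, and $\int_{-\infty}^L(1-e^{-e^u})\,\tau(du)=O(1)$ by (\ref{tau-bd}), we get $Me^{\tau(t_*,L]}=O(1)$. Now Lemma \ref{L-lin}, with $T=t_*$ and $z=n^{-1/40}$, gives
\[ F_x(L)\le H_{S_x}(L,z)\le2(\sigma_x+z)Me^{\tau(t_*,L]}=O(\sigma_x+n^{-1/40}). \]
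When $\sigma_x\ge1$, apply Lemma \ref{L-lin} with $z=1$ and with $z=0$, and compare:
\[ \frac{H_{S_x}(0,1)}{F_x(0)}\le\frac{H_{S_x}(t_*,1)}{F_x(t_*)}\,e^{2n^{-1/50}}\le\Big(1+\frac1{\sigma_x}\Big)e^{2n^{-1/50}} . \]
But $H_{S_x}(0,1)-F_x(0)\ge(1-e^{-1})(1-F_x(0))$. So $1-F_x(0)=O(1/\sigma_x+n^{-1/50})$. Since $R$ is Lipschitz with $R(1)=0$, the two bounds give
\[ F_x(t)R(F_x(t))=O\big(\min(\sigma_x,1/\sigma_x)+n^{-1/50}\big),\qquad 0\le t\le L . \]
Sum over unit intervals of $\log\sigma_x$, using Lemma \ref{L-items}(a). The items outside the range of that lemma, the $n^{-1/50}$ term, and the exceptional set of items together contribute $o(1)$.
\end{proof}

\section{Analysis of the finite game}
\label{sec-game}

We now prove Result 1. From here on $\theta=\theta^*$ and $\nu=\nu^*$, and $C$ denotes constants depending only on $R$.

\subsection{The payoff when nobody deviates}

Suppose \ego\ also uses the threshold strategy. The agents are then exchangeable. By (\ref{linear}) and (\ref{tau-bd}), after an initial period each agent makes $1+o(1)$ calls per unit time on average, at cost $\theta$ each. In the original units this is call rate $\theta+o(1)$. By the proof of Lemma \ref{L-crude}(b), for fixed $n$ the rewards of each item are all paid out after a delay of bounded mean. So each agent's long-run reward rate is $\frac1{n+1}\sum_jR(\frac j{n+1})$, which tends to $\bar R$. The payoff therefore tends to $\bar R-\theta=g^*$.

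It remains to show that no strategy earns more than $g^*+o(1)$.

\subsection{Replacing real items by potential items}

Suppose we add one real item $x$, arriving at an ordinary agent. Ordinary agents ignore items, and \ego\ cannot react to $x$ until he has it. So no call is changed, up to and including the call which brings $x$ to \ego. His reward at that call is $R(\frac{|S_x|+1}{n+1})\le R(F_x)$.

Define the {\em gain} of a call by \ego\ to be
\[ -\theta+\int R(F_x)\,1_{(\mbox{\scriptsize the call is the first to bring $x$ to \ego})}\ \mu(dx), \]
and let $\Gamma(I)$ be the total gain of his calls in a time interval $I$. By the preceding paragraph and the Mecke equation for Poisson processes \cite[Theorem 4.1]{last}, his expected rewards minus costs during $I$ are at most $\E\Gamma(I)+R(0)|I|/n$. The last term covers items which arrive at \ego\ himself.

\subsection{The gain during one block}

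\begin{lemma}
\label{L-block}
Fix $L$. If \ego\ is moderate and makes $K$ calls during $(0,L]$, then
\[ \E\,\Gamma(0,L]\le g^*L+C+C\log(1+\E K)+o(1). \]
\end{lemma}

\begin{proof}
By Lemma \ref{L-crude}(b) and $R(1)=0$, items outside $X$ contribute $o(1)$, so we ignore them. Let \ego's $j$'th call in the block be made at time $t_j$ to agent $J_j$. Given the past, its mean gain is $b_j-\theta$, where
\[ b_j=\int_{x\in X\mbox{\scriptsize\ unknown to \ego}}F_x(t_j)R(F_x(t_j))\,\mu(dx). \]

We will choose constants $A_0$, $k$, $A>A_0$ and $\delta<1$ in this order, none depending on $n$. Say that a call is {\em good} if, just before it, quantities (i)--(iv) of Lemma \ref{L-env} for $A$ are at most $\delta$, and the inequality in (\ref{tails}) holds for both $A_0$ and $A$. It is likely that all the calls are good, and the whole of $X$ is worth only $O(\ell^3)$. So at a cost of $o(1)$ we may suppose that \ego\ stops just before his first call that is not good. Sums below run over the calls he does make.

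{\em Step 1: calls after the $k$'th.} Choose $A_0$ so that $C_L/A_0\le\theta/2$. Let $u_j$ be the measure of the set of items in $B_{A_0}$ unknown to \ego\ just before call $j$, with $u_j=0$ if there is no such call. By (\ref{tails}),
\[ b_j-\theta\le R(0)\,u_j1_{(u_j\ge c)},\qquad c:=\frac{\theta}{2R(0)} . \]
Put $p=\Phi(1/A_0)$, and require $\delta\le pc/2$. By (i), call $j$ reduces $u_j$ by at least $pu_j-\delta$ in conditional mean. When $u_j\ge c$ this is at least $pu_j/2$. Since $u_j$ is nonincreasing in $j$,
\[ \E\,u_j1_{(u_j\ge c)}\le(1-p/2)^{j-1}(2\log A_0+1). \]
So we can choose $k$ such that the calls after the $k$'th have total mean gain at most $1$.

{\em Step 2: the first $k$ calls.} Put $\psi(\sigma)=\Phi(\sigma)R(\Phi(\sigma))$ and
\[ \beta(w)=\int_0^\infty e^{-\sigma w}\psi(\sigma)\,\frac{d\sigma}\sigma . \]
Since $\psi(\sigma)\le C\min(\sigma,e^{-\sigma})$, the function $\beta$ is bounded and Lipschitz on $[0,\infty)$.

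Write $a_i(x)=1_{(J_i\notin S_x(t_i))}$ and $y_i=Y_{J_i}(t_i)$. An item unknown to \ego\ was unknown to each agent he called. So by (i) and (\ref{tails}),
\begin{equation}
b_j\le\int_{B_A}\Big(\prod_{i<j}a_i(x)\Big)\,\psi(\sigma_xe^{t_j})\,\mu(dx)+C_L/A+C\delta .
\label{bj}
\end{equation}
We replace each $a_i(x)$ by $e^{-\sigma_xy_i}$, using
\[ \prod_{i<j}a_i(x)-\prod_{i<j}e^{-\sigma_xy_i}=\sum_{i<j}\Big(\prod_{i'<i}a_{i'}(x)\Big)\,\chi_{x,J_i}(t_i)\prod_{i<i'<j}e^{-\sigma_xy_{i'}} . \]
To bound the $i$'th error term, define
\[ \Xi_i(v)=\int_{B_A}1_{(\sigma_x\le v)}\Big(\prod_{i'<i}a_{i'}(x)\Big)\,\chi_{x,J_i}(t_i)\,\mu(dx). \]
Just before call $i$, everything here is determined except the uniform variable $J_i$. So by (ii), $\Xi_i(v)$ has conditional second moment at most $\delta$. Use this on a grid of mesh $\delta^{1/4}$ in $\log v$, and use (iv) between the grid points. This gives $\E\sup_v|\Xi_i(v)|=O(\delta^{1/4})$, with a constant depending on $A$.

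The remaining factor $\psi(\sigma e^{t_j})\prod_{i<i'<j}e^{-\sigma y_{i'}}$ depends on later events. But it depends on $x$ only through $\sigma=\sigma_x$, and it is the product of a bounded increasing function and a bounded decreasing function of $\sigma$. So its supremum and total variation are at most $C$. Integrating by parts, the $i$'th error term is at most $C\sup_v|\Xi_i(v)|$.

In the same way, (iv) lets us replace $\mu$ by $d\sigma/\sigma$ at a cost of $C\delta$. The integral in (\ref{bj}) has now become
\[ \int_{1/A}^A\exp\Big(-\sigma\sum_{i<j}y_i\Big)\psi(\sigma e^{t_j})\,\frac{d\sigma}\sigma\ \le\ \beta\Big(\sum_{i<j}W_{J_i}(t_i)\,e^{t_i-t_j}\Big). \]
By (iii) and extra randomization, we can attach to call $i$ a variable $W_i'$ which has conditional law exactly $\nu^*$ given the past, and which is within $2\delta$ of $W_{J_i}(t_i)$ except with probability $2\delta$. Put
\[ U(t)=\sum_{i\le k,\ t_i\le t}W_i'\,e^{t_i-t}, \]
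and let $U_j^-$ be its value just before call $j$. Collecting the errors,
\[ \E\sum_{j\le k}(b_j-\theta)\le\E\sum_{j\le k}(\beta(U_j^-)-\theta)+kC_L/A+O(\delta^{1/4}), \]
where the implied constant depends on $R$, $k$ and $A$. Choose $A$ and then $\delta$ so that the last two terms total at most $1$.

{\em Step 3: comparison with the limit game.} By Fubini's theorem $f(w)=\int_0^\infty we^{-\sigma w}R(\Phi(\sigma))\,d\sigma$. So
\[ Q(w):=\int_0^w\frac{f(y)}y\,dy=\int_0^\infty(1-e^{-\sigma w})R(\Phi(\sigma))\,\frac{d\sigma}\sigma \]
satisfies $\JJ Q=\beta$. Let $V$ be the function in Lemma \ref{L-control} for $g=g^*$, and put $\Psi=Q-V$. By (\ref{V1}), (\ref{V2}) and (\ref{kappa}),
\[ \beta-\theta\le\JJ\Psi,\qquad w\Psi'(w)\le g^*,\qquad \Psi(w)-\Psi(0)\le C+g^*\log(1+w). \]
Following $\Psi(U(t))$ from $U(0)=0$, we get
\begin{eqnarray*}
\E\sum_{j\le k}(\beta(U_j^-)-\theta)&\le&\E\Psi(U(L))-\Psi(0)+\E\int_0^LU(t)\Psi'(U(t))\,dt\\
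&\le&C+g^*\log(1+\E U(L))+g^*L .
\end{eqnarray*}
Since $\E U(L)\le e^\gamma\,\E K$, the lemma follows.
\end{proof}

\subsection{The long-run payoff}

Take any general strategy, and now measure time from the start of the game. Consider a horizon $T$ for which $\E\Gamma(0,T]\ge0$; the other horizons need no bound. We may suppose that \ego\ makes no calls after $T$. The items arriving by time $T$ are worth at most $R(0)T$, so his mean number of calls during $(0,T]$ is at most $R(0)T/\theta$.

Cover $(0,T]$ by consecutive blocks of length $L$. Those which begin by time $2\ell^3$ contribute $O(\ell^3)$ in all, which is negligible as $T\to\infty$.

For a later block $(t,t+L]$, let $K'$ be the number of \ego's calls during $[t-\ell^3,t+L]$. Consider the modified strategy which stops calling for good at time $t+L$, or as soon as it has made $\lfloor n^{1/2}\rfloor$ calls in that interval. It is moderate, so Lemma \ref{L-block} applies to it. The calls it omits add at most
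\[ O(\ell^3)\,\PP(K'>n^{1/2})+o(1) \]
to the mean gain in the block, where the $o(1)$ comes from Lemma \ref{L-crude}(b). Averaged over the blocks, $\E K'=O(\ell^3)$. So the average of this correction is $O(\ell^6n^{-1/2})+o(1)$.

Also, the average over the blocks of $\E K$ is at most $CL$. By concavity of the logarithm, \ego's payoff is at most
\[ g^*+\frac{C+C\log(1+CL)}{L}+o(1), \]
uniformly over strategies. Let $n\to\infty$ and then $L\to\infty$. This completes the proof of Result 1.

\section{Related literature}
\label{sec-lit}

The game, the Poisson equilibrium and the emphasis on window width are due to Aldous \cite{aldous}. The later work that we know of concerns the percolation process with prescribed rates. See Chatterjee and Durrett \cite{chat-durr} and Barbour and Reinert \cite{barbour} for short and long range interactions, and Dey and Kim \cite{dey-kim} for mean-field behavior under general symmetric kernels. We know of no earlier analysis of the game with adaptive call times. Three other lines of work are relevant.

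\begin{itemize}
\item The closest in spirit is Duffie, Malamud and Manso \cite{duffie}. In their continuum model, agents choose a bounded search intensity, precisions add when agents meet, and there are equilibria in which agents search hard until their precision reaches a trigger level. Information there concerns one fixed random variable, and utility does not depend on rank. Nutz and Zhang \cite{nutz} solve a mean-field race with rank-based rewards, in which agents control their own arrival rates and do not learn from one another.

\item In terms of the variables $Y_i$, rule (\ref{rule}) says that the smallest value is increased by a copy of a random value. At the mean-field level this is the equation for normalized cluster sizes in the ``paste-all'' coarsening model of Derrida, Godr\`eche and Yekutieli \cite{derrida}. The law with Laplace transform $1-\Phi$ is known as a scaling limit for that model and for related coalescence processes \cite{fmrt}. Linearizing such equations by a transform is the method of Gallay and Mielke \cite{gallay}. Their eternal solutions were classified by Menon, Niethammer and Pego \cite{menon}, and a stochastic version is treated in \cite{basdevant}. With $S$ empty, Lemmas \ref{L-lin} and \ref{L-profile} are finite-$n$ versions of those ideas. What we add is their extension to informed sets, and the derivation of this dynamics as an equilibrium.

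\item Work on the age of information studies freshness in gossip networks \cite{yates}, including age-dependent protocols \cite{mitra} and optimal threshold policies \cite{hasan}. In those papers the protocol is chosen by a designer, and there is no competition for rank.
\end{itemize}

\end{document}
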